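# Explaining False Beliefs Using Event Models for General Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we ask which beliefs can be explained by inattention. Agents who miss part of a truthful message may acquire false beliefs about each other, and the logic of general attention computes these beliefs from the agents' attention. We study the converse problem, in which only the beliefs are given. An explanation consists of a finite S5 model, attention sets that stay fixed over time, and a sequence of truthful revelations, and it may use atoms that the observer does not see. For any fixed set of at least two agents, we prove three results. First, a finite belief state has an explanation exactly when its bisimulation contraction is K45 and every edge on a cycle is reversible. Two revelations then suffice. Second, it is undecidable whether one revelation suffices, or equivalently whether propositional attention can explain the state. Third, if only an epistemic formula is observed, explainability by one revelation is NEXPTIME-complete, and polynomially many revealed atoms suffice.

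## 1 Introduction

Inattention is a common explanation of misunderstanding. When colleagues leave a meeting with mistaken views of what the others believe, we need not suppose that anyone lied, since they may simply have listened to different parts of what was said. Dynamic epistemic logic (DEL) makes this explanation precise. Bolander et al. [2016] modelled agents who attend to everything or to nothing, and Belardinelli and Bolander [2023] modelled attention to individual atoms. Belardinelli, Bolander and Watzl [2025] used edge-conditioned event models to treat attention to arbitrary formulas, and proposed that AI agents could use their logic to discover attentional biases.

In their examples, the reasoner is given a model of the initial situation and knows what was revealed. An auditor who arrives afterwards may have neither. She can find out what the agents believe, and must decide whether inattention could account for it at all. This raises the question of the paper: *which belief states can arise from a situation without false beliefs, when only truths are revealed and the agents' only fault is not to attend?*

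The corresponding question for the choices of a single agent is studied under the name of revealed attention [Masatlioglu et al., 2012]. We know of no treatment for higher-order beliefs. The closest work in DEL reasons about the state before a public announcement [Balbiani et al., 2016], synthesizes an unrestricted event model for a goal [Hales, 2013], or searches for a plan from a given state. Planning is undecidable [Aucher and Bolander, 2013], also with attention as a resource [Belardinelli and Rendsvig, 2021] and with preconditions of modal depth one and no postconditions [Achilleos, 2026]. Those results rely on unboundedly many updates with modal preconditions, and purely epistemic planning with propositional preconditions is decidable [Bolander et al., 2015]. We find that explanation is undecidable for a *single* update that reveals only *atoms*.

Throughout, the set of agents is fixed and has at least two members, models are finite, attention does not change over time, and explanations may use unobserved atoms. Our contributions are as follows.

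1. *We characterize the belief states that general attention can explain.* The condition can be tested in polynomial time, and two revelations always suffice (Theorem 1).
2. *We show that explainability by one revelation is undecidable*, even for KD45 states that two revelations explain (Theorem 2). There is no computable bound on the number of revealed facts needed. In the language with common belief, the laws that hold after one revelation have no recursive axiomatization.
3. *We determine the complexity of explaining an epistemic formula by one revelation.* Without common belief, the problem is NEXPTIME-complete, and polynomially many revealed atoms suffice (Theorem 3).

We sketch each argument after its statement and prove everything in the appendix.

## 2 General Attention and Explanations

Fix a finite set $Ag$ of agents containing distinct agents $a$ and $b$. The language $\mathcal L_{\rm EL}$ is built from atoms, Boolean connectives and belief operators $B_i$, with $\hat B_i=\neg B_i\neg$. The language $\mathcal L_{\rm GA}$ adds attention operators $A_i$ and dynamic modalities.

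A Kripke model is *S5* if its relations are equivalence relations, *K45* if they are transitive and Euclidean, and *KD45* if they are moreover serial. An *attention model* $\mathcal M=(W,R,V,\mathcal A)$ is a finite Kripke model with a set $\mathcal A_i(w)\subseteq\mathcal L_{\rm GA}$ for each agent $i$ and world $w$. The formula $A_i\varphi$ holds at $w$ iff $\varphi\in\mathcal A_i(w)$.

**Definition 1** (Revelation [Belardinelli et al., 2025]). Let $\Gamma\subseteq\mathcal L_{\rm GA}$ be finite. The event model $\mathcal R(\Gamma)$ has an event for each $S\subseteq\Gamma$, with precondition $\bigwedge S$, and its actual event is $\Gamma$. For $S'\subseteq S$, agent $i$ has an edge from $S$ to $S'$. Its source condition says that $S'$ is exactly the part of $S$ that $i$ attends to. Its target condition says that $i$ attends to every member of $S'$.

The worlds of the update $\mathcal M\otimes\mathcal R(\Gamma)$ are thus the pairs $(w,S)$ with $S\subseteq\Gamma$ and $(\mathcal M,w)\vDash\bigwedge S$. Each inherits the valuation and attention sets of $w$, and

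$$(w,S)\,R_i\,(v,S')\quad\text{iff}\quad wR_iv\ \text{ and }\ S'=S\cap\mathcal A_i(w)\subseteq\mathcal A_i(v).\tag{1}$$

The revelation is applicable if $\bigwedge\Gamma$ holds at the actual world $w_0$, and the new actual world is $(w_0,\Gamma)$. We call the worlds with second component $S$ the *layer* $S$. The layers resemble the lattice of state spaces in an unawareness structure [Heifetz et al., 2006].

**Explanations.** The observer sees beliefs about a finite set of *observable* atoms. Bisimulations will always ignore attention sets and all other atoms.

**Definition 2** (Explanation). An *observation* is a finite pointed Kripke model over the observable atoms. A *report* is an $\mathcal L_{\rm EL}$-formula over these atoms. A *prior* is a pointed S5 attention model, possibly with finitely many further atoms.

Consider a prior $(\mathcal M,w_0)$ and revelations of $\Gamma_1,\dots,\Gamma_k$ that are applicable in this order. Their *outcome* is
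$$(\mathcal M,w_0)\otimes\mathcal R(\Gamma_1)\otimes\dots\otimes\mathcal R(\Gamma_k).$$
They form a *$k$-round explanation* of every observation bisimilar to the outcome, and of every report true in it.

A prior is *regular* if $wR_iv$ implies $\mathcal A_i(w)=\mathcal A_i(v)$, and each attention set consists of all formulas over some set of atoms. Regular priors satisfy five of the attention principles of Belardinelli et al. [2025]: conjunctive closure, commutativity, sublanguage closure, subformula closure and attention introspection. The explanations that we construct for Theorems 1–3 are regular, while our impossibility arguments assume no principle. The theorems therefore hold with or without these principles.

**Lemma 1** (Atomic form). *If an observation or report has a $k$-round explanation in which $\Gamma_2,\dots,\Gamma_k$ contain only Boolean combinations of atoms, then it has a one-round explanation that reveals $\sum_l|\Gamma_l|$ unobservable atoms.*

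*Proof Sketch.* Give each formula revealed in each round a fresh atom with the same truth set and the same attention. ∎

The event models for propositional attention, without default values, are the revelations of sets of literals. So one round of general attention explains exactly what propositional attention explains in any number of rounds.

**Example 1.** An AI agent audits a hospital handover between Alma ($a$), Ben ($b$) and Cleo ($c$). Let $p$ say that a patient has an allergy. The report $B_ap\wedge B_b\neg B_ap$ has a one-round explanation: everyone was ignorant about $p$, it was revealed, and Alma attended to it while Ben did not.

Now consider the report $B_aB_bB_cp\wedge B_bB_a\neg B_cp$. It is satisfiable in KD45, but has no one-round explanation. By (1), the world $(w_0,\Gamma\cap\mathcal A_a(w_0)\cap\mathcal A_b(w_0))$ is reached both by an $a$-step followed by a $b$-step and by a $b$-step followed by an $a$-step. It would have to satisfy both $B_cp$ and $\neg B_cp$.

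## 3 Explanations with Several Rounds

An observation is *contracted* if every world is reachable from the actual one and no two worlds are bisimilar. Every observation is bisimilar to a contracted one, which can be computed in polynomial time. A *cycle* is a closed directed walk, possibly using edges of several agents. An edge $xR_iy$ is *reversible* if $yR_ix$.

**Theorem 1** (Characterization). *For a contracted observation $(\mathcal N,x_0)$, the following are equivalent.*

1. *It has an explanation with some number of rounds.*
2. *It has a two-round explanation with a regular prior.*
3. *$\mathcal N$ is K45, and every edge on a cycle is reversible.*

*In particular, explainability of observations is decidable in polynomial time.*

*Proof Sketch.* The second component in (1) can only shrink along a path, so a cycle stays in one layer. Hence revelations preserve condition 3.

For the converse, we let each agent's prior information be just her set of doxastic alternatives in $\mathcal N$. The first round reveals one atom for each such information cell, and the agent misses that atom in that cell. A layer then records which cells a path has visited. The second round reveals, to everyone, a true statement about beliefs that reads this record. It removes from each visited cell the worlds that the agent should rule out. The cycle condition ensures that none of these is needed further along the path. ∎

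**Corollary 1.** *A report has an explanation iff it has a two-round explanation iff it is satisfiable in a K45 model.*

**Example 2.** By Corollary 1, the second report of Example 1 can be explained in two rounds. Suppose instead that Alma and Ben openly disagree. There is a $p$-world $x$ and a $\neg p$-world $y$, and at both of them Alma considers only $x$ possible and Ben only $y$. The edge $xR_by$ lies on a cycle and is not reversible. So no sequence of revelations explains this state, although each single report true in it has an explanation.

## 4 Explanations with One Round

The commutation in Example 1 suggests looking for a similar structural test for one round. No effective test exists.

**Theorem 2** (Undecidability). *The set of observations with a one-round explanation is r.e.-complete, and hence undecidable. It remains so for KD45 observations that have a two-round explanation. The same holds if priors must be regular and every agent other than $b$ must attend to everything.*

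*Proof Sketch.* We reduce from the problem of tiling a torus. From a tile system we build an observation which forces every finite prior explaining it to contain two connected cycles of information cells of $a$. Each cell contains a world where $b$ overlooks some facts.

Choose a cell $x$ on the first cycle and a cell $y$ on the second. Overlooking the facts of both leads to a layer that displays a tile $\tau(x,y)$. If we first overlook those of $x$ and then move along the second cycle, we check a column of $\tau$. In the other order we check a row. Both orders lead to the same layer, so $\tau$ is a tiling.

Conversely, the observation has to be fixed without knowing the size of the torus. We achieve this by letting extra worlds appear in the lower layers. They make all positions carrying the same tile bisimilar. ∎

Obtaining a grid from commuting operations is familiar from products of modal logics, where it is also undecidable whether a finite frame validates the logic of three-dimensional products [Hirsch et al., 2002]. Hiding a large finite structure behind few types is an idea of Grohe [2002]. Here the commutation comes from intersecting attention sets in (1).

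**Corollary 2** (No bound on revealed facts). *Given an observation and a number $k$, it is decidable whether there is a one-round explanation with $|\Gamma|\le k$. For observations that have a one-round explanation, the least such $k$ is not bounded by any computable function of the size of the observation.*

**Corollary 3** (No axiomatization). *In $\mathcal L_{\rm EL}$ extended with common belief, the set of formulas true in all one-round outcomes is not recursively enumerable.*

The formulas in Corollary 3 mention neither attention nor events. They are the predictions about beliefs made by the hypothesis that all error is due to missed propositional information.

## 5 Explaining Reports

A report constrains beliefs only up to a finite depth. This restores decidability, although the revelation is still unknown and its size is not bounded in advance.

**Theorem 3** (Reports). *Let $\chi$ be a report of length $n$.*

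1. *If $\chi$ has a one-round explanation, then it has one with a regular prior of $2^{O(n^2)}$ worlds and with $O(n^6)$ revealed atoms.*
2. *Deciding whether a report has a one-round explanation is NEXPTIME-complete.*

*Proof Sketch.* For item 1, we select one witness for each subformula and each small set of visited cells. We make it available exactly after those cells have been visited. One atom per cell would give exponentially many atoms. But a path relevant to $\chi$ visits at most $n$ cells, so a superimposed code [Kautz and Singleton, 1964] records them with polynomially many. This also gives the upper bound in item 2.

For hardness, successive lapses of $b$ spell out two positions of an exponentially large square, and the resulting layer displays the tiles at both. ∎

Satisfiability in DEL is also NEXPTIME-complete [Aucher and Schwarzentruber, 2013], and we borrow from that proof the comparison of two copies of a tiling. There the event models are part of the input, whereas a report contains none.

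## Concluding Remarks

We have determined what inattention can explain when the prior is a finite S5 model and unobserved atoms are allowed. Propositional attention imposes constraints on beliefs that no algorithm can check in full. One further revelation, about beliefs, removes all of them except K45 and the reversibility of cycles. An auditor can therefore test whether general attention explains an observed state, but cannot in general decide whether missed facts alone do.

We have not given axioms for the one-round laws without common belief, which form a decidable set by Theorem 3. Our hardness proofs use a number of observable atoms that grows with the input. We have also not treated shifting attention or capacity constraints.

# APPENDIX

## A Basic Definitions

Write $R_i(x)$ for the set of $i$-successors of $x$. A model is K45 iff $y\in R_i(x)$ always implies $R_i(y)=R_i(x)$. In priors we write $\sim_i$ for $R_i$.

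**Types.** Let $\mathcal N$ be contracted. A world of another model is bisimilar to at most one world of $\mathcal N$, which we call its *type*. If $v$ has type $x$, then all $i$-successors of $v$ have types, and these types are exactly the members of $R_i(x)$. Conversely, any nonempty partial map into a Kripke model that has this property and preserves observable atoms is a bisimulation.

**Layers.** By (1), every one-round outcome has the following two properties.

- *Shadow:* $(w,S)\,R_i\,(w,S\cap\mathcal A_i(w))$.
- *Persistence:* if $(w,S)R_i(v,S)$ and $S'\subseteq S$, then $(w,S')R_i(v,S')$ and $(v,S')R_i(w,S')$.

**Definition 3** (Scenario). A *scenario* consists of:

- a finite pointed S5 model, with actual world $w_0$;
- a finite set $Q$ of fresh atoms, called *facts*;
- sets $F(w)\subseteq Q$, with $F(w_0)=\emptyset$;
- sets $L_i(w)\subseteq Q$, constant on each $\sim_i$-class.

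It determines a regular prior. The facts false at $w$ are those in $F(w)$, and $i$ attends at $w$ to all formulas containing no member of $L_i(w)$.

In the outcome of revealing $Q$, write $[w,U]$ for $(w,Q\setminus U)$, so that $U$ is the set of overlooked facts. Then (1) becomes

$$[w,U]\text{ exists iff }F(w)\subseteq U,\qquad [w,U]\,R_i\,[v,U']\text{ iff }w\sim_iv\text{ and }U'=U\cup L_i(w).\tag{2}$$

**Proof of Lemma 1.** Updates preserve valuations and attention sets. So the worlds of the outcome are the tuples $(w,S_1,\dots,S_k)$ with $S_l\subseteq\Gamma_l$ and $(\mathcal M,w)\vDash\bigwedge S_l$ for all $l$. The edges are given by (1) in each coordinate.

For $\varphi\in\Gamma_l$, introduce a fresh atom $q_{l,\varphi}$. Make it true where $\varphi$ is true in $\mathcal M$, and attended to where $\varphi$ is attended to in $\mathcal M$. Reveal all these atoms. The map
$$(w,S_1,\dots,S_k)\mapsto(w,\{q_{l,\varphi}:\varphi\in S_l\})$$
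is a bijection between the two outcomes that preserves edges in both directions, observable atoms and the actual world. ∎

## B Proofs for Several Rounds

**Proof of Theorem 1.** The implication $(2\Rightarrow1)$ is immediate.

$(1\Rightarrow3)$ Priors satisfy condition 3. We show that revelations preserve it.

Suppose $(w,S)R_i(v,S')$. Then $R_i(w)=R_i(v)$ and $S'\cap\mathcal A_i(v)=S'=S\cap\mathcal A_i(w)$. So the two worlds have the same $i$-successors, and the update is K45. If this edge lies on a cycle, then $S'=S$, since second components never grow along edges. Hence $S\subseteq\mathcal A_i(w)\cap\mathcal A_i(v)$. Moreover $wR_iv$ lies on the projected cycle, so $vR_iw$. By (1), the edge is reversible.

It remains to pass from the outcome to $\mathcal N$. Every world of $\mathcal N$ is a type. An edge $xR_iy$ lifts to an edge between two worlds with the same $i$-successors, so $R_i(x)=R_i(y)$. If the edge begins a cycle, lift that cycle repeatedly, starting from a world of type $x$. The outcome is finite, so two passes begin at the same world. Some lift of $xR_iy$ therefore lies on a cycle and is reversible. Taking types gives $yR_ix$.

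$(3\Rightarrow2)$ This direction does not use contraction. Let $X$ be the set of worlds of $\mathcal N$. Put $c_i(x)=(i,R_i(x))$, and let $Q$ be the set of these pairs. Define a scenario with worlds $(x,Y)$ for $x\in X$ and $Y\subseteq Q$, with actual world $(x_0,\emptyset)$, and with
$$(x,Y)\sim_i(y,Y')\text{ iff }c_i(x)=c_i(y),\qquad F(x,Y)=Y,\qquad L_i(x,Y)=\{c_i(x)\}.$$
The world $(x,Y)$ has the observable atoms of $x$. We add unobservable atoms $r_y$ for $y\in X$ and $d_c$ for $c\in Q$. At $(x,Y)$, the atom $r_y$ holds iff $y=x$, and $d_c$ holds iff $c\notin Y$.

The first round reveals $Q$. For each agent $i$, fix an agent $i'\neq i$. By (2), $B_{i'}d_{c_i(x)}$ holds at $[(x,Y),U]$ iff $c_i(x)\notin U\cup\{c_{i'}(x)\}$, that is, iff $c_i(x)\notin U$. Let
$$\theta=\bigwedge_{x\in X}\ \bigwedge_{i\,:\,x\notin R_i(x)}\bigl(r_x\to B_{i'}d_{c_i(x)}\bigr).$$
Then
$$[(x,Y),U]\vDash\theta\quad\text{iff}\quad x\in R_i(x)\text{ for every }i\text{ with }c_i(x)\in U.\tag{3}$$

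Call $[(x,Y),U]$ *good* if, for each $(i,Z)\in U$, the world $x$ is reachable in $\mathcal N$ from a member of $Z$, in zero or more steps.

*Claim.* Good worlds satisfy $\theta$.

*Proof of Claim.* Let $c_i(x)\in U$. Then $x$ is reachable from some $y\in R_i(x)$, so the edge $xR_iy$ lies on a cycle. By condition 3, $x\in R_i(y)=R_i(x)$. Now apply (3). This proves the claim.

The actual world is good, so the second round can reveal $\{\theta\}$. No fact occurs in $\theta$, so everyone attends to it everywhere. The layer $\{\theta\}$ is therefore closed under all relations, and is a copy of the restriction of the first outcome to its $\theta$-worlds.

In this restriction, map each good world $[(x,Y),U]$ to $x$. This preserves observable atoms and the actual world. Put $U'=U\cup\{c_i(x)\}$.

[Forth]: An $i$-successor has the form $[(y,Y'),U']$ with $c_i(y)=c_i(x)\in U'$. By (3), $y\in R_i(y)=R_i(x)$. The successor is good, since $y$ is reachable from $x$ and belongs to $R_i(x)$.

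[Back]: If $y\in R_i(x)$, then $c_i(y)=c_i(x)$, and $[(y,\emptyset),U']$ is good for the same reason. By the claim it belongs to the restriction, and by (2) it is an $i$-successor.

So the map is a bisimulation. Finally, condition 3 can be checked in polynomial time using strongly connected components. ∎

**Proof of Corollary 1.** Outcomes are K45 by the preceding proof. Conversely, let $\chi$ have modal depth $d$ and hold at $x_0$ in a finite K45 model. Form a model on the pairs $(x,l)$ with $0\le l\le d$. Put $(x,l)R_i(y,l')$ iff $xR_iy$ and
$$l'=\begin{cases}l&\text{if }xR_ix,\\ l+1&\text{otherwise.}\end{cases}$$
Both ends of such an edge have successor set $R_i(x)\times\{l'\}$, so the model is K45. An edge on a cycle has $l'=l$. Then $x\in R_i(x)=R_i(y)$, so the edge is reversible.

By induction on formulas, $(x,l)$ and $x$ agree up to modal depth $d-l$. Thus $\chi$ holds at $(x_0,0)$, and the construction for $(3\Rightarrow2)$ explains it in two rounds. ∎

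## C Proofs for One Round

A *tile system* is a triple $\mathcal T=(T,E_1,E_2)$ with $T$ finite and $E_1,E_2\subseteq T^2$. A *torus tiling* is a map $\tau:\mathbb Z_m^2\to T$, for some $m\geq1$, such that for all $x,y$,
$$\tau(x,y)\,E_1\,\tau(x+1,y)\qquad\text{and}\qquad\tau(x,y)\,E_2\,\tau(x,y+1).$$
The set of tile systems with a torus tiling is r.e.-complete [Gurevich and Koryakov, 1972; see also Börger et al., 1997]. By adding tiles that match nothing, we may assume $|T|\ge2$.

### C.1 The observation

We first define a labelled graph $G$ by the following table, where $t$ ranges over $T$.

| State | $\mathsf n$-arrows to | $\mathsf c$-arrows to | $\mathsf k$-arrows to | Tile-labelled loops |
|---|---|---|---|---|
| $o_1$ | $o_1$ | $o_2$ | $u_1$ | none |
| $o_2$ | $o_2$ | none | $u_2$ | none |
| $u_1$ | $u_1$ | every $(t,2)$ | $u_1,\ast$ | none |
| $u_2$ | $u_2$ | none | $u_2,\ast$ | none |
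| $(t,1)$ | every $(t',1)$ with $tE_1t'$ | $u_2$ | $f_t$ | none |
| $(t,2)$ | every $(t',2)$ with $tE_2t'$ | none | $f_t$ | none |
| $f_t$ | $f_t$ | $f_t$ | $f_t,\ast$ | $t$ |
| $\ast$ | $\ast$ | $\ast$ | $\ast$ | every tile |

Read $\mathsf n$ as "next on this cycle", $\mathsf c$ as "cross to the other cycle", and $\mathsf k$ as a key that opens a lower layer.

For each arrow $e=(z,\ell,z')$ with $\ell\in\{\mathsf n,\mathsf c\}$, we add a reverse arrow $\bar e=(z',\bar\ell,z)$. Here $\bar{\mathsf n}$ and $\bar{\mathsf c}$ are new labels, and reversing twice is the identity. Arrows with these four labels are *links*.

The worlds of the observation $\mathcal N_{\mathcal T}$ are the arrows of $G$, and its actual world is $(o_1,\mathsf c,o_2)$. The observable atoms are the labels, and each arrow satisfies only its own label. Two arrows are $R_a$-related iff they have the same source. For $b$,
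$$R_b(e)=\begin{cases}\{e,\bar e\}&\text{if $e$ is a link,}\\ \{(z',\mathsf k,z')\}&\text{if }e=(z,\mathsf k,z'),\\ \{e\}&\text{if $e$ is labelled by a tile.}\end{cases}$$
This is well defined, since every target of a $\mathsf k$-arrow has a $\mathsf k$-loop. Any other agents have the identity relation.

**Lemma 2.** *$\mathcal N_{\mathcal T}$ is KD45, is contracted, and has a two-round explanation.*

*Proof.* KD45 and reachability follow from the definition.

The source of an arrow is determined by the formulas true at it. Indeed, the tiles that $a$ considers possible identify the sources $f_t$ and $\ast$, because $|T|\ge2$. For the other sources, the index $\sigma\in\{1,2\}$ is determined by whether $a$ considers $\mathsf c$ or $\bar{\mathsf c}$ possible. Further, $u_\sigma$ has a $\mathsf k$-arrow to $\ast$, the state $(t,\sigma)$ has one only to $f_t$, and $o_\sigma$ has neither kind. The target of an arrow is then determined by its label and its $b$-successors. So distinct worlds are not bisimilar.

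Give $o_\sigma$ rank 0, give $u_\sigma$ and $(t,\sigma)$ rank 1, give $f_t$ rank 2 and give $\ast$ rank 3. No edge of $\mathcal N_{\mathcal T}$ lowers the rank of the source. The only irreversible edges are the $b$-edges from arrows $(z,\mathsf k,z')$ with $z\ne z'$, and these raise it. So Theorem 1 applies. ∎

### C.2 From an explanation to a tiling

**Lemma 3.** *If $\mathcal N_{\mathcal T}$ has a one-round explanation, then $\mathcal T$ has a torus tiling.*

*Proof.* Choose $S$ minimal under inclusion such that some world $(w,S)$ of the outcome has a type with source $o_1$ or $o_2$. Let $O$ be the set of all such $w$ for this $S$.

For $w\in O$, Shadow and minimality give $S\subseteq\mathcal A_a(w)$. If $w$ has a link label, they also give $S\subseteq\mathcal A_b(w)$, since links from $o_1,o_2$ end in $\{o_1,o_2\}$.

The sets $\{v:(w,S)R_a(v,S)\}$ for $w\in O$ thus partition $O$. We call them *rooms*. Let $x$ be a room and $S'\subseteq S$. By Persistence, the worlds $(w,S')$ with $w\in x$ are pairwise $a$-related. If one has a type, then all do, and these types have the same source. We denote this source by $\rho(x,S')$.

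For a link label $\ell$, write $x\xrightarrow{\ell}y$ if there are $w\in x$ labelled $\ell$ and $v\in y$ labelled $\bar\ell$ with $(w,S)R_b(v,S)$. This implies $y\xrightarrow{\bar\ell}x$.

*Claim.* Suppose that $\rho(x,S')$ is defined.

- (i) If $x\xrightarrow{\ell}y$, then $\rho(y,S')$ is defined, and $G$ has an $\ell$-arrow from $\rho(x,S')$ to it.
- (ii) If $w\in x$ is labelled $\mathsf k$, then $\rho(x,S'\cap\mathcal A_b(w))$ is defined, and $G$ has a $\mathsf k$-arrow from $\rho(x,S')$ to it.

*Proof of Claim.* For (i), Persistence gives $(w,S')R_b(v,S')$. If $(w,S')$ has type $e$, the type of $(v,S')$ lies in $\{e,\bar e\}$ and has label $\bar\ell$. So it is $\bar e$. For (ii), apply Shadow to $(w,S')$ and use the definition of $R_b$ on $\mathsf k$-arrows. This proves the claim.

Every successor of a type is the type of a successor. By the two attention inclusions above, the successors needed next lie in layer $S$. Hence each room $x$ contains a world $\mathrm{key}(x)$ labelled $\mathsf k$, and there is a room $\mathrm{next}(x)$ with $x\xrightarrow{\mathsf n}\mathrm{next}(x)$. There are also rooms $x_0\xrightarrow{\mathsf c}y_0$ with $\rho(x_0,S)=o_1$ and $\rho(y_0,S)=o_2$. For integers $i,j\ge0$, put
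$$x_{i+1}=\mathrm{next}(x_i),\quad y_{j+1}=\mathrm{next}(y_j),\quad S_i=S\cap\mathcal A_b(\mathrm{key}(x_i)),\quad S'_j=S\cap\mathcal A_b(\mathrm{key}(y_j)).$$

By (i), $\rho(x_i,S)=o_1$, so (ii) gives $\rho(x_i,S_i)=u_1$. Now apply (i) in layer $S_i$ along the path
$$x_i,\dots,x_0,y_0,y_1,\dots$$
The table shows that $\rho(y_j,S_i)=(\tau(i,j),2)$ for tiles satisfying $\tau(i,j)\,E_2\,\tau(i,j+1)$. Symmetrically, $\rho(x_i,S'_j)=(\tau'(i,j),1)$ for tiles satisfying $\tau'(i,j)\,E_1\,\tau'(i+1,j)$.

A further application of (ii) gives
$$\rho(y_j,S_i\cap S'_j)=f_{\tau(i,j)},\qquad\rho(x_i,S_i\cap S'_j)=f_{\tau'(i,j)}.$$
The rooms $x_i$ and $y_j$ are connected by links, and all links at a state $f_t$ are loops. By (i), $\tau(i,j)=\tau'(i,j)$.

Finally, $\tau(i,j)$ depends only on the rooms $x_i$ and $y_j$. There are finitely many rooms, so both sequences are eventually periodic. Discarding initial segments and taking a common period yields a torus tiling. ∎

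### C.3 From a tiling to an explanation

**Lemma 4.** *If $\mathcal T$ has a torus tiling, then $\mathcal N_{\mathcal T}$ has a one-round explanation with a regular prior in which all agents other than $b$ attend to everything.*

*Proof.* Let $\tau$ tile $\mathbb Z_m^2$. Take two disjoint copies $X_1,X_2$ of $\mathbb Z_m\sqcup T$, called *sides*. The members of $X=X_1\cup X_2$ are *rooms*. Those from $\mathbb Z_m$ are *ordinary*, and those from $T$ are *spare*.

Extend $\tau$ to $X_1\times X_2$. If exactly one of the two rooms is spare, the value is that room's tile. If both are spare, choose any tile. For rooms on different sides, we write $\tau\{x,y\}$ without regard to order.

We define a scenario with one fact for each room, so we identify $Q$ with $X$. Its worlds are tuples $w=(x,\ell,y,Y)$. Such a world lies in room $x$, satisfies only the observable atom $\ell$, and has $F(w)=Y$. For each $Y$, we include the following triples $(x,\ell,y)$.

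1. For $Y=\emptyset$:
   - $(x,\mathsf n,x+1)$ for ordinary $x$;
   - $(x,\mathsf c,y)$ for ordinary $x\in X_1$ and $y\in X_2$;
   - $(x,\mathsf k,x)$ for all $x$.
2. For $Y=\{z\}$ with $z$ ordinary:
   - $(x,\mathsf n,y)$ and $(x,\mathsf k,y)$ for all $x,y$ on the side of $z$;
   - $(x,\mathsf n,y)$ for all $x,y$ on the other side $X_\sigma$ with $\tau\{z,x\}\,E_\sigma\,\tau\{z,y\}$;
   - $(x,\mathsf c,y)$ for all $x\in X_1$ and $y\in X_2$.
3. For $|Y|=2$:
   - $(x,\ell,y)$ for all $x,y\in X$ and $\ell\in\{\mathsf n,\mathsf c,\mathsf k\}$;
   - $(x,t,x)$ for all $x\in X$, where $t=\tau Y$ if $Y$ meets both sides, and $t$ ranges over $T$ otherwise.

With each world $w=(x,\ell,y,Y)$ that has a link label, we also include $\bar w=(y,\bar\ell,x,Y)$.

The $\sim_a$-classes are given by the rooms. The $\sim_b$-classes are the pairs $\{w,\bar w\}$ and the remaining singletons. Other agents have the identity relation. Put $L_b(x,\mathsf k,y,Y)=\{y\}$, and let all other sets $L_i(w)$ be empty. The actual world is any $\mathsf c$-world from item 1.

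Define a partial function on pairs of a room $x\in X_\sigma$ and a set $U\subseteq X$:
$$\rho(x,U)=\begin{cases}
o_\sigma&\text{if $U=\emptyset$ and $x$ is ordinary,}\\
u_\sigma&\text{if $U=\{z\}$ with $z\in X_\sigma$ ordinary,}\\
(\tau\{z,x\},\sigma)&\text{if $U=\{z\}$ with $z\notin X_\sigma$ ordinary,}\\
f_{\tau U}&\text{if $U$ consists of one room from each side,}\\
\ast&\text{if $U$ contains two rooms from the same side.}
\end{cases}$$
For $w=(x,\ell,y,Y)$ with $Y\subseteq U$, the *destination* of $[w,U]$ is $(x,U\cup\{y\})$ if $\ell=\mathsf k$, and $(y,U)$ otherwise.

*Claim.* Suppose that $\rho(x,U)$ is defined. Then $\rho$ is defined at the destination of each $[w,U]$ with $w$ in room $x$. As $w$ varies, the triples
$$h[w,U]=\bigl(\rho(x,U),\ \text{label of }w,\ \rho(\text{destination of }[w,U])\bigr)$$
are exactly the arrows of $G$ leaving $\rho(x,U)$.

*Proof of Claim.* We go through the five cases of $\rho$.

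- *Case $o_\sigma$.* Only item 1 is available. The labels $\mathsf n,\bar{\mathsf n}$ lead to $o_\sigma$, crossing leads to $o_{3-\sigma}$, and the key leads to $u_\sigma$.
- *Case $u_\sigma$, with $U=\{z\}$.* The labels $\mathsf n,\bar{\mathsf n}$ lead to $u_\sigma$. Crossing leads to states $(t,3-\sigma)$, and the spare rooms supply every $t$. A key $(x,\mathsf k,y)$ leads to $u_\sigma$ if $y=z$, and to $\ast$ otherwise. Both occur.
- *Case $(t,\sigma)$, with $U=\{z\}$.* The $\mathsf n$- and $\bar{\mathsf n}$-worlds of item 2 give exactly the $E_\sigma$-successors and predecessors of $t$, again by the spare rooms. Those of item 1 give nothing else, because $\tau$ is a tiling. Crossing leads to $u_{3-\sigma}$. The only key is $(x,\mathsf k,x)$, and it leads to $f_t$.
- *Case $f_t$.* Item 3 supplies all link labels, and $\rho(\cdot,U)$ is constant. A key $(x,\mathsf k,y)$ leads to $f_t$ if $y\in U$, and to $\ast$ otherwise. Both occur. The only available tile label is $\tau U=t$.
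- *Case $\ast$.* Item 3 supplies all labels, and every destination has value $\ast$.

In the first three cases no tile label is available. This proves the claim.

The map $h$ preserves observable atoms and the actual world. By (2) and the claim, it maps the $a$-successors of $[w,U]$ onto those of $h[w,U]$. For $b$ there are three cases.

- If $w$ has a link label, the successors are $[w,U]$ and $[\bar w,U]$. They are mapped to $h[w,U]$ and its reverse.
- If $w=(x,\mathsf k,y,Y)$, the only successor is $[w,U\cup\{y\}]$. It is mapped to the $\mathsf k$-loop at the target of $h[w,U]$.
- If $w$ has a tile label, both $[w,U]$ and its image have only a $b$-loop.

The other agents have only loops in both models. So $h$ is a bisimulation. ∎

### C.4 The theorem and its corollaries

**Proof of Theorem 2.** By Lemma 1, it suffices to enumerate explanations that reveal atoms. These have finite descriptions, since only attention to the revealed atoms matters. For each one we compute the outcome and test bisimilarity. So the problem is r.e. Explanations with regular priors can be enumerated and checked directly. Hardness, with all the stated restrictions, follows from Lemmas 2–4. ∎

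**Proof of Corollary 2.** Contract the observation. By Lemma 1, we may assume that an explanation reveals at most $k$ atoms. The *profile* of a prior world $w$ records:

- its observable atoms and $\Gamma\cap V(w)$;
- the sets $\Gamma\cap\mathcal A_i(w)$;
- for each $S\subseteq\Gamma\cap V(w)$, the type of $(w,S)$, or the fact that it has none.

Let $\Pi_i(w)$ be the set of profiles in the $\sim_i$-class of $w$. Let $\hat w$ consist of the profile of $w$ and all the sets $\Pi_i(w)$. Form a prior on the objects $\hat w$, with $\hat w\sim_i\hat v$ iff $\Pi_i(w)=\Pi_i(v)$. Read valuation and attention from the profiles.

The profiles in the new $\sim_i$-class of $\hat w$ are exactly those in $\Pi_i(w)$. By (1), whether a member of the class contributes a successor in a given layer depends only on its profile, and so does the type of that successor. Hence mapping $(\hat w,S)$ to the type of $(w,S)$, where it exists, is a bisimulation.

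The size of the new prior is bounded computably in $k$ and the size of the observation, so exhaustive search decides the problem. A computable bound on the least $k$ would now contradict Theorem 2. ∎

**Proof of Corollary 3.** Let $C\varphi$ mean that $\varphi$ holds at every world reachable in one or more steps. We use the standard characteristic formula of a contracted observation $(\mathcal N,x_0)$. Compute formulas $\delta_x\in\mathcal L_{\rm EL}$ true in $\mathcal N$ exactly at $x$, and let $\nu_x$ describe the valuation of $x$. Put
$$\Delta=\bigwedge_x\Bigl(\delta_x\to\nu_x\wedge\bigwedge_{i}\Bigl(B_i\bigvee_{y\in R_i(x)}\delta_y\ \wedge\bigwedge_{y\in R_i(x)}\hat B_i\delta_y\Bigr)\Bigr),\qquad\chi_{\mathcal N}=\delta_{x_0}\wedge\Delta\wedge C\Delta.$$
This formula holds in every model bisimilar to the observation. Conversely, in a model of $\chi_{\mathcal N}$, relating each reachable $\delta_x$-world to $x$ gives a bisimulation. So $\neg\chi_{\mathcal N}$ holds in all one-round outcomes iff the observation has no one-round explanation. By Theorem 2, the latter property is not r.e. ∎

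## D Proofs for Reports

**Proof of Theorem 3, item 1.** Put $\chi$ in negation normal form, and enlarge $n$ by a constant factor if necessary. Fix an explanation with actual prior world $w_0$ and revealed set $\Gamma$.

*Selecting witnesses.* We define *names* and *cells* by simultaneous induction. Cells are certain pairs $(s,i)$ of a name and an agent. Each name $s$ comes with a prior world $w_s$, a set $D(s)$ of cells, and a cell $c_i(s)$ for each agent $i$. A set $D$ of cells is *closed* if $(s,i)\in D$ implies $D(s)\subseteq D$. Put
$$S(D)=\Gamma\cap\bigcap_{(s,i)\in D}\mathcal A_i(w_s).$$

- There is a root name $\varepsilon$, with $w_\varepsilon=w_0$, $D(\varepsilon)=\emptyset$, and cells $c_i(\varepsilon)=(\varepsilon,i)$.
- Let $D$ be closed with $|D|\le n$, let $c=(r,i)\in D$, and let $\psi$ be a subformula of $\chi$. Suppose that $(w_r,S(D))$ has an $i$-successor $(v,S(D))$ satisfying $\psi$. Then $s=(D,c,\psi)$ is a name. Choose one such $v$ as $w_s$, and put $D(s)=D$ and $c_i(s)=c$. For $j\ne i$, introduce the new cell $c_j(s)=(s,j)$.

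The world $(w_s,S(D(s)))$ always exists. Hence so does $(w_s,S(D))$ whenever $D(s)\subseteq D$.

*Claim 1.* Let $D$ be closed with $D(s)\subseteq D$. Write $c_i(s)=(r,i)$ and $D'=D\cup\{c_i(s)\}$. Then $D'$ is closed, $w_s\sim_iw_r$, and $S(D')=S(D)\cap\mathcal A_i(w_s)$.

*Proof of Claim 1.* If $r=s$, this follows from the definitions. Otherwise $s$ was introduced as a witness in the cell $(r,i)\in D(s)$, so $D'=D$. By (1), $w_s\sim_iw_r$ and $S(D)\subseteq S(D(s))\subseteq\mathcal A_i(w_s)$. This proves the claim.

*Counting and coding.* List a closed set of at most $n$ cells in order of construction. Each of its cells $(s,j)$ is specified by $j$ and, unless $s$ is the root, by a subformula, an earlier cell in the list and a subset of the earlier cells. This takes $O(n)$ bits. So these closed sets, and hence all names and cells, have descriptions of $O(n^2)$ bits. In particular, there are $2^{O(n^2)}$ names.

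We now use the code of Kautz and Singleton [1964]. Give the cells distinct bit strings of a common length $m=O(n^2)$, and choose a prime $p$ with $nm<p\le2nm$. Read the string of $c$ as the coefficients of a polynomial over $\mathbb F_p$, and let $g(c)\subseteq Q:=\mathbb F_p^2$ be its graph. Each graph has $p$ points, and two distinct graphs share fewer than $m$. So no graph is covered by $n$ others. With $g(D)=\bigcup_{c\in D}g(c)$, we obtain
$$g(D(s))\subseteq g(D)\quad\text{iff}\quad D(s)\subseteq D,\qquad\text{whenever }|D|\le n.\tag{4}$$

*The new explanation.* Define a scenario on the names, with actual world $\varepsilon$ and with $|Q|=O(n^6)$ facts. The name $s$ has the observable atoms of $w_s$, and
$$s\sim_is'\text{ iff }c_i(s)=c_i(s'),\qquad F(s)=g(D(s)),\qquad L_i(s)=g(c_i(s)).$$

*Claim 2.* Let $D$ be closed with $D(s)\subseteq D$, and let $\psi$ be a subformula of modal depth at most $n-|D|$. If $(w_s,S(D))\vDash\psi$ in the old outcome, then $[s,g(D)]\vDash\psi$ in the new one.

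*Proof of Claim 2.* We use induction on $\psi$. Only the modal cases need an argument. Let $r$ and $D'$ be as in Claim 1, so that $|D'|\le|D|+1\le n$. By (2) and (4), the $i$-successors of $[s,g(D)]$ are the worlds $[s',g(D')]$ with $c_i(s')=c_i(s)$ and $D(s')\subseteq D'$.

Let $\psi=B_i\psi'$, and take such an $s'$. Claim 1, applied to $s'$ and $D'$, gives $w_{s'}\sim_iw_r$ and $S(D')\subseteq\mathcal A_i(w_{s'})$. Together with Claim 1 for $s$ and $D$, this shows by (1) that $(w_{s'},S(D'))$ is an $i$-successor of $(w_s,S(D))$. It satisfies $\psi'$, and the induction hypothesis applies.

Let $\psi=\hat B_i\psi'$. By Claim 1 and (1), the worlds $(w_s,S(D))$ and $(w_r,S(D'))$ have the same $i$-successors, all in layer $S(D')$. So $s'=(D',c_i(s),\psi')$ is a name. By the induction hypothesis, the successor $[s',g(D')]$ satisfies $\psi'$. This proves the claim.

Taking $s=\varepsilon$, $D=\emptyset$ and $\psi=\chi$ completes the proof. ∎

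**Proof of Theorem 3, item 2.** For membership, guess a scenario within the bounds of item 1. Construct its outcome, which has $2^{O(n^6)}$ worlds, and evaluate $\chi$.

For hardness we use the following NEXPTIME-complete problem [van Emde Boas, 1997]. Given a tile system, a tile $t_0$ and a number $l$ in unary, is there a tiling of the $2^l\times2^l$ square with $t_0$ at the origin?

Write positions as bit strings of length $m=2l$. Placing $t$ at $x^1$ and $t'$ at $x^2$ is *forbidden* if one of the following holds:

- $x^1=x^2$ and $t\ne t'$;
- $x^2$ follows $x^1$ in direction $\sigma\in\{1,2\}$ and $(t,t')\notin E_\sigma$;
- $x^1$ is the origin and $t\ne t_0$.

This is expressed by a Boolean formula $\beta_{t,t'}(x^1,x^2)$ of polynomial size in negation normal form.

For each $\alpha=(r,j,\epsilon)\in\{1,2\}\times\{1,\dots,m\}\times\{0,1\}$, take observable atoms $e_\alpha$ and $p_\alpha$. Also take observable atoms $p_{r,t}$ for $r\in\{1,2\}$ and $t\in T$. Obtain $\beta^*_{t,t'}$ by replacing each literal "$x^r_j=\epsilon$" with $\hat B_ap_{r,j,\epsilon}$. Put
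$$\Box_{r,j}\psi=B_a\bigl((e_{r,j,0}\vee e_{r,j,1})\to B_b\psi\bigr),\qquad\Box_r=\Box_{r,1}\cdots\Box_{r,m}.$$
The report $\chi$ is the conjunction of the following formulas, and has polynomial size:

$$\hat B_a(e_\alpha\wedge B_b\hat B_ap_\alpha)\quad\text{for all }\alpha,\tag{5}$$

$$\Box_r\bigvee_t\hat B_ap_{r,t}\quad\text{for }r=1,2,\tag{6}$$

$$\Box_1\Box_2\neg\bigvee_{t,t'}\bigl(\hat B_ap_{1,t}\wedge\hat B_ap_{2,t'}\wedge\beta^*_{t,t'}\bigr).\tag{7}$$

*From a tiling to an explanation.* Let $\tau$ be a tiling. Take the triples $\alpha$ as facts. Let $\sim_a$ be universal and all other relations the identity. The scenario has the following worlds, each satisfying only the indicated observable atom:

- an actual world with no observable atom and $F=\emptyset$;
- for each $\alpha$, an $e_\alpha$-world with $F=\emptyset$ and $L_b=\{\alpha\}$;
- for each $\alpha$, a $p_\alpha$-world with $F=\{\alpha\}$;
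- for each $r$ and position $x$, a $p_{r,\tau(x)}$-world with $F=U_r(x):=\{(r,j,x_j):1\le j\le m\}$.

All other sets $L_i(w)$ are empty. By (2), formula (5) holds. The operator $\Box_r$ leads to worlds whose set of overlooked facts is some $U_r(x)$, so (6) holds. The operator $\Box_1\Box_2$ leads to the sets $U_1(x^1)\cup U_2(x^2)$. There, the $p$-atoms that $a$ considers possible describe exactly the two positions and their tiles. So (7) holds.

*From an explanation to a tiling.* Put $S=\Gamma\cap\mathcal A_a(w_0)$ and $Y=\{w:(w_0,\Gamma)R_a(w,S)\}$. For $S'\subseteq S$, (1) shows that the worlds $(w,S')$ with $w\in Y$ have the same $a$-successors, which include all these worlds. Let $\mathrm{Vis}(S')$ be the set of observable atoms true at some such successor. By (1), $\mathrm{Vis}(S')$ can only grow when $S'$ shrinks.

For each $\alpha$, choose a witness $w_\alpha\in Y$ for (5), and put $S_\alpha=S\cap\mathcal A_b(w_\alpha)$. By Shadow, $p_\alpha\in\mathrm{Vis}(S_\alpha)$. Also by Shadow, if $\Box_{r,j}\psi$ holds at $(w,S')$ with $w\in Y$ and $S'\subseteq S$, then $\psi$ holds at $(w_\alpha,S'\cap S_\alpha)$ for both triples $\alpha=(r,j,\epsilon)$.

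Formulas (6) and (7) hold at $(w_0,S)$, since it has the same $a$-successors as the actual world. Put $S_r(x)=\bigcap_jS_{(r,j,x_j)}$. By (6), we can choose a tile $\tau_r(x)$ with $p_{r,\tau_r(x)}\in\mathrm{Vis}(S_r(x))$.

For any positions $x^1,x^2$, the set $\mathrm{Vis}(S_1(x^1)\cap S_2(x^2))$ then contains the atoms for $\tau_1(x^1)$, for $\tau_2(x^2)$, and for all bits of both positions. The formula $\beta^*_{t,t'}$ is monotone in the formulas $\hat B_ap_\alpha$. So if this placement were forbidden, (7) would fail. No placement is therefore forbidden. Taking $x^1=x^2$ gives $\tau_1=\tau_2$, and this map is the required tiling. ∎

## References

Achilleos, A. (2026). An undecidability proof for the plan existence problem. arXiv:2604.22736.

Aucher, G., and Bolander, T. (2013). Undecidability in epistemic planning. In *IJCAI 2013*.

Aucher, G., and Schwarzentruber, F. (2013). On the complexity of dynamic epistemic logic. In *TARK 2013*.

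Balbiani, P., van Ditmarsch, H., and Herzig, A. (2016). Before announcement. In *Advances in Modal Logic* 11.

Belardinelli, G., and Bolander, T. (2023). Attention! Dynamic epistemic logic models of (in)attentive agents. In *AAMAS 2023*.

Belardinelli, G., Bolander, T., and Watzl, S. (2025). A logic of general attention using edge-conditioned event models (extended version). arXiv:2505.14539.

Belardinelli, G., and Rendsvig, R. K. (2021). Epistemic planning with attention as a bounded resource. arXiv:2105.09976.

Bolander, T., Jensen, M. H., and Schwarzentruber, F. (2015). Complexity results in epistemic planning. In *IJCAI 2015*.

Bolander, T., van Ditmarsch, H., Herzig, A., Lorini, E., Pardo, P., and Schwarzentruber, F. (2016). Announcements to attentive agents. *Journal of Logic, Language and Information* 25.

Börger, E., Grädel, E., and Gurevich, Y. (1997). *The Classical Decision Problem*. Springer.

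Grohe, M. (2002). Large finite structures with few $L^k$-types. *Information and Computation* 179.

Gurevich, Y., and Koryakov, I. O. (1972). Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal* 13.

Hales, J. (2013). Arbitrary action model logic and action model synthesis. In *LICS 2013*.

Heifetz, A., Meier, M., and Schipper, B. C. (2006). Interactive unawareness. *Journal of Economic Theory* 130.

Hirsch, R., Hodkinson, I., and Kurucz, A. (2002). On modal logics between K×K×K and S5×S5×S5. *Journal of Symbolic Logic* 67.

Kautz, W. H., and Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10.

Masatlioglu, Y., Nakajima, D., and Ozbay, E. Y. (2012). Revealed attention. *American Economic Review* 102.

van Emde Boas, P. (1997). The convenience of tilings. In *Complexity, Logic, and Recursion Theory*. Marcel Dekker.
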